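# Limits of the Uncorrelated-Lead Approximation for Conductance Peaks in Chaotic Quantum Dots

Claude

*Autonomous unpublished manuscript*

## Abstract

The known distributions of Coulomb blockade peak heights for multichannel leads neglect the correlation between the two leads. The resulting error is bounded from below and from above, for Gaussian partial width amplitudes, any number of channels, and conserved or broken time-reversal symmetry. Any correlation raises every positive moment of the peak height, by at least an explicit multiple of the covariance of the two widths. The $n$th moment grows by at most a factor $(1+\rho)^n$, where $\rho$ is the largest correlation coefficient between the leads, and the base $1+\rho$ is optimal. A one-channel example with time-reversal symmetry shows that the error cannot in general be removed by refitting the leads, with any number of channels. In the random wave model, the mean height for two facing one-mode leads can be wrong by a factor tending to two, even as their distance becomes large compared with both their width and the wavelength. Finally, for any fixed real correlation matrix, breaking time-reversal symmetry is shown to multiply the mean height by a factor between $1$ and $4/3$.

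## I. INTRODUCTION

A quantum dot that is weakly coupled to two leads conducts at low temperature through one resonance at a time. The height of a conductance peak then measures the intensity of a single wavefunction at the two contacts. When the classical motion in the dot is chaotic these intensities fluctuate strongly, and their statistics can be calculated from random matrix theory.

The peak height distribution for one-channel leads was obtained in Ref. [1] and was later confirmed experimentally [2]. Alhassid and Lewenkopf [3] found it for any number of inequivalent channels with arbitrary correlations inside each lead. Their calculation treats the two leads as independent. They identify this approximation with the condition $kL\gg1$, where $k$ is the wavenumber and $L$ the distance between the leads. They remark that the corrections, expected to be of order $(kL)^{-1}$, are difficult to estimate.

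The closest later work concerns one channel per lead. For two equal point contacts with amplitude correlation $f$, Vallejos, Lewenkopf and Mucciolo [4] found that the mean height is multiplied by $1+\frac34f^2+O(f^4)$ with time-reversal symmetry and by $1+\frac25f^2+O(f^4)$ without it. Narimanov *et al.* [5] wrote the distribution as an integral containing the interlead term, and then dropped that term as semiclassically small. We know of no earlier result giving the sign or the possible size of the error for general leads.

Here we determine both, within the Gaussian model of Ref. [3] and without expanding in the correlation. The approximation underestimates every positive moment, by at least an explicit multiple of the covariance of the widths [Eq. (9)]. The relative error has an upper bound that does not depend on the number of channels [Eq. (13)]. An example attains this bound for fully correlated leads, and attains its growth rate in the order of the moment for every strength of correlation. The same example stays a definite distance away from the whole family of distributions of Ref. [3] [Eq. (20)], so no choice of effective channels can repair them.

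We also consider the increase of the mean height in a weak magnetic field. For equal, uncorrelated one-channel leads the factor is $4/3$ [6], and departures from this value are used to detect inelastic scattering [7]. We prove that $4/3$ is the maximum over all leads, provided that the field leaves the correlation matrix unchanged [Eq. (16)].

Section II fixes the model and states the three Gaussian inequalities that we use. The general bounds are derived in Section III. Section IV contains the examples, including point-like contacts and extended leads, and Section V discusses the implications for experiments.

## II. CONDUCTANCE PEAKS FOR CORRELATED LEADS

When the temperature lies well above the resonance width and well below the level spacing, the peak height is proportional to

$$
g=\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r},\qquad \Gamma^{l(r)}=\sum_c\big|\gamma_c^{l(r)}\big|^2 . \tag{1}
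$$

As in Ref. [3], the partial width amplitudes form a centered Gaussian vector $\gamma=(\gamma^l,\gamma^r)$. It is real in the orthogonal case (GOE, $\beta=1$) and circular complex in the unitary case (GUE, $\beta=2$). Its correlation matrix is

$$
M=\langle\gamma\gamma^\dagger\rangle=\begin{pmatrix}M^l&C\\ C^\dagger&M^r\end{pmatrix},
$$

where $M^l$ and $M^r$ are positive definite and of arbitrary finite sizes. The conductance distributions of Ref. [3] are obtained by setting $C=0$. We denote averages in that approximation by $\langle\cdots\rangle_0$.

Let $\bar\Gamma^{l(r)}=\operatorname{tr}M^{l(r)}$, $\bar\Gamma=\bar\Gamma^l+\bar\Gamma^r$ and $g_{\rm cl}=\bar\Gamma^l\bar\Gamma^r/\bar\Gamma$. We measure the interlead correlation by

$$
K=\operatorname{Cov}(\Gamma^l,\Gamma^r)=\frac2\beta\operatorname{tr}CC^\dagger,\qquad
\rho=\big\|(M^l)^{-1/2}C(M^r)^{-1/2}\big\|\le1 , \tag{2}
$$

where $\|\cdot\|$ is the operator norm. Thus $\rho$ is the largest correlation coefficient between a linear combination of left amplitudes and one of right amplitudes. Separating real and imaginary parts turns a unitary dot into an orthogonal dot with twice as many channels, the same widths and the same $\rho$.

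Since $1/g=1/\Gamma^l+1/\Gamma^r$, it is convenient to define, for $z\ge0$,

$$
\mathcal L(z)=\big\langle e^{-z^2/2g}\big\rangle,\qquad
\mathcal L_{l(r)}(z)=\big\langle e^{-z^2/2\Gamma^{l(r)}}\big\rangle .
$$

For uncorrelated leads $\mathcal L$ reduces to $\mathcal L_0=\mathcal L_l\mathcal L_r$. For every real $n>0$,

$$
\langle g^n\rangle=b_n\int_0^\infty dz\,z^{2n-1}\mathcal L(z), \tag{3}
$$

where $b_n>0$ depends only on $n$. A Porter–Thomas variable $\lambda\xi^2$, with $\xi$ a standard real Gaussian, satisfies

$$
\big\langle e^{-z^2/2\lambda\xi^2}\big\rangle=e^{-z/\sqrt\lambda}. \tag{4}
$$

We use three theorems on the standard Gaussian measure $\mu$ in $\mathbb R^d$.

*(i) The correlation inequality* [8]. Closed convex sets $E,E'$ that are symmetric about the origin satisfy $\mu(E\cap E')\ge\mu(E)\mu(E')$.

*(ii) The S-inequality* [9]. Let $E$ be such a set, and let $S=\{|x_1|\le s\}$ have the same measure. Then $\mu(\tau E)\ge\mu(\tau S)$ for $\tau\ge1$, and $\mu(\tau E)\le\mu(\tau S)$ for $0<\tau\le1$.

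*(iii) Hypercontractivity* [10]. Let $\hat F(\nu)$ be the coefficients of $F$ in the orthonormal Hermite basis, and let $|\nu|$ be the total degree. For $0<\sigma\le1$,

$$
\sum_\nu\sigma^{|\nu|}\hat F(\nu)^2\le\Big(\int|F|^{1+\sigma}d\mu\Big)^{2/(1+\sigma)} .
$$

## III. BOUNDS IN THE STATISTICAL MODEL

### A. Lower Bound on the Moments

We first express the error as the integral of a positive function. Define

$$
Q(x,y)=\Pr(\Gamma^l>x,\Gamma^r>y)-\Pr(\Gamma^l>x)\Pr(\Gamma^r>y).
$$

This quantity is unchanged if both events are replaced by their complements, which are symmetric convex sets of amplitudes. Hence $Q\ge0$ by (i).

The function $[xy/(x+y)]^n$ vanishes on the axes, so it is the integral of its mixed derivative over $[0,x]\times[0,y]$. That derivative is $n(n+1)(xy)^n/(x+y)^{n+2}$. Averaging, as in Hoeffding's covariance identity [11], gives

$$
\langle g^n\rangle-\langle g^n\rangle_0=n(n+1)\int_0^\infty\!\!\int_0^\infty dx\,dy\;Q(x,y)\frac{(xy)^n}{(x+y)^{n+2}} . \tag{5}
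$$

The same argument applied to $xy$ shows that $Q$ has total integral $K$. We may assume $K>0$. Then $Q/K$ is a probability density, and we denote averages over it by $\langle\cdots\rangle_Q$.

The marginals of this density can be found exactly. Diagonalize $M^l$, so that $\Gamma^l=\sum_c\lambda_c\eta_c$. The $\eta_c=|\gamma^l_c|^2/\lambda_c$ are independent gamma variables with mean $1$ and shape $t=\beta/2$. Integration by parts gives

$$
\operatorname{Cov}\big(\eta_c,\varphi(\eta_c)\big)=t^{-1}\langle\eta_c\varphi'(\eta_c)\rangle . \tag{6}
$$

The conditional mean of $\Gamma^r$ given $\gamma^l$ is a constant plus $|C^\dagger(M^l)^{-1}\gamma^l|^2$. The off-diagonal terms of this quadratic form are odd in a single amplitude, so they are uncorrelated with any function of $\Gamma^l$. The diagonal terms are $(CC^\dagger)_{cc}\,\eta_c/\lambda_c$. Therefore, for any $\varphi$ with bounded derivative,

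$$
K\langle\varphi'(x)\rangle_Q=\operatorname{Cov}\big(\varphi(\Gamma^l),\Gamma^r\big)
=K\sum_c\pi_c\langle\eta_c\varphi'(\Gamma^l)\rangle,\qquad
\pi_c=\frac{(CC^\dagger)_{cc}}{\operatorname{tr}CC^\dagger}. \tag{7}
$$

Thus $x$ is distributed as $\Gamma^l$ reweighted by $\sum_c\pi_c\eta_c$. Its mean is

$$
\bar x=\langle x\rangle_Q=\bar\Gamma^l(1+\epsilon),\qquad
\epsilon=\frac{\sum_c\pi_c\lambda_c}{t\,\bar\Gamma^l}\in[0,2/\beta].
$$

We next bound the geometric mean of $x$. Put $\theta=\exp\langle\ln\eta_c\rangle=(\beta/2)e^{-\gamma_E}$, where $\gamma_E$ is Euler's constant. By Eq. (6), $\langle\eta_c\ln\eta_d\rangle=\ln\theta+\delta_{cd}/t$. Concavity gives $\ln\Gamma^l\ge\ln\bar\Gamma^l+\sum_d(\lambda_d/\bar\Gamma^l)\ln\eta_d$, and so

$$
\langle\ln x\rangle_Q\ge\ln(\theta\bar\Gamma^l)+\epsilon\ge\ln(\theta\bar x).
$$

The same statements hold for $y$. Jensen's inequality, applied to the exponential and then to $\ln(x+y)$, yields

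$$
\Big\langle\frac{(xy)^n}{(x+y)^{n+2}}\Big\rangle_Q\ge
\frac{\theta^{2n}}{(\bar x+\bar y)^2}\Big(\frac{\bar x\bar y}{\bar x+\bar y}\Big)^n . \tag{8}
$$

Here $\bar x\bar y/(\bar x+\bar y)\ge g_{\rm cl}$ and $\bar x+\bar y\le(1+2/\beta)\bar\Gamma$. For every $M$, both symmetries and all $n>0$, we obtain

$$
\boxed{\;\langle g^n\rangle-\langle g^n\rangle_0\ \ge\ n(n+1)\,\theta^{2n}\Big(\frac{\beta}{\beta+2}\Big)^2\,\frac{K}{\bar\Gamma^2}\;g_{\rm cl}^{\,n}\;} \tag{9}
$$

In particular, the contributions of different pairs of channels can never cancel, whatever the signs of the entries of $C$. If the approximation gives even one positive moment exactly, then $C=0$.

The linear dependence on $K$ is the correct one. Since $(xy)^2/(x+y)^4\le1/16$, Eq. (5) also gives $\langle g^2\rangle-\langle g^2\rangle_0\le3K/8$. For leads with comparable mean widths, the error in the second moment is therefore of exact order $K$, uniformly in the number of channels.

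### B. A Property of the Total Width Distribution

The remaining moment bounds rest on a property of a single lead. We derive it from (ii) by a single-crossing argument of the kind used in reliability theory [12]. It suffices to treat real amplitudes.

Fix $z>0$, choose $\lambda$ so that $e^{-z/\sqrt\lambda}=\mathcal L_l(z)$, and set

$$
\delta(x)=\Pr(\Gamma^l\le x)-\Pr(\lambda\xi^2\le x).
$$

Equation (4) and an integration by parts give, for any $\zeta>0$,

$$
e^{-\zeta/\sqrt\lambda}-\mathcal L_l(\zeta)=\int_0^\infty dx\,\frac{\zeta^2}{2x^2}\,e^{-\zeta^2/2x}\,\delta(x). \tag{10}
$$

The left side vanishes at $\zeta=z$, so the continuous function $\delta$ has a zero $x_0>0$. Applying (ii) to the ellipsoid $\{\Gamma^l\le x_0\}$ shows that $\delta\le0$ below $x_0$ and $\delta\ge0$ above it.

Now take $\zeta=pz$ with $p\ge1$. This multiplies the integrand at $\zeta=z$ by the nondecreasing function $m(x)=p^2e^{-(p^2-1)z^2/2x}$. Subtracting $m(x_0)$ from $m(x)$ does not change the integral, and it makes the integrand nonnegative. Hence $\mathcal L_l(pz)\le e^{-pz/\sqrt\lambda}$. The right lead is treated identically, and we find

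$$
\mathcal L_{l(r)}(pz)\le\mathcal L_{l(r)}(z)^p,\qquad \mathcal L_0(pz)\le\mathcal L_0(z)^p\qquad(p\ge1). \tag{11}
$$

### C. Upper Bound on the Moments

We again work with real amplitudes. By a singular value decomposition, the two leads can be described by standard Gaussian vectors $X$ and $Y$ with $\langle X_iY_j\rangle=\rho_i\delta_{ij}$ and $0\le\rho_i\le\rho$. If the dimensions differ, we add unused independent components. Let $F_l(X)=e^{-z^2/2\Gamma^l}$ and $F_r(Y)=e^{-z^2/2\Gamma^r}$. Mehler's formula reads

$$
\mathcal L(z)-\mathcal L_0(z)=\sum_{\nu\ne0}\Big(\prod_i\rho_i^{\nu_i}\Big)\hat F_l(\nu)\hat F_r(\nu). \tag{12}
$$

Both functions are even, so only terms with $|\nu|\ge2$ occur. For any positive $\sigma$ with $\rho\le\sigma\le1$, the product in such a term is at most $(\rho/\sigma)^2\sigma^{|\nu|}$.

Put $p=1+\sigma$. Using first (iii) and then Eq. (11), we have

$$
\sum_\nu\sigma^{|\nu|}\hat F_l(\nu)^2\le\mathcal L_l(\sqrt p\,z)^{2/p}\le\mathcal L_l(z/\sqrt p)^2 ,
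$$

and the term $\nu=0$ on the left equals $\mathcal L_l(z)^2$. The Cauchy–Schwarz inequality therefore bounds the sum in Eq. (12) by

$$
\frac{\rho^2}{\sigma^2}\big[\mathcal L_l(z/\sqrt p)^2-\mathcal L_l(z)^2\big]^{1/2}\big[\mathcal L_r(z/\sqrt p)^2-\mathcal L_r(z)^2\big]^{1/2}.
$$

Since $(a^2-a'^2)(b^2-b'^2)\le(ab-a'b')^2$, it follows that

$$
\mathcal L(z)-\mathcal L_0(z)\le\frac{\rho^2}{\sigma^2}\big[\mathcal L_0(z/\sqrt p)-\mathcal L_0(z)\big].
$$

We insert this in Eq. (3), where the rescaling of $z$ produces a factor $p^n$. For every $M$, both symmetries and all $n>0$, the result is

$$
\boxed{\;\frac{\langle g^n\rangle}{\langle g^n\rangle_0}\ \le\ 1+\frac{\rho^2}{\sigma^2}\big[(1+\sigma)^n-1\big]\qquad(\rho\le\sigma\le1,\ \sigma>0)\;} \tag{13}
$$

Three choices of $\sigma$ are useful. The choice $\sigma=\rho$ bounds the ratio by $(1+\rho)^n$. The choice $\sigma=1$ gives $1+(2^n-1)\rho^2$, so the relative error of the mean never exceeds $\rho^2$. For $1\le n\le1/\rho$, the choice $\sigma=1/n$ gives $1+(e-1)n^2\rho^2$.

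### D. Average Peak Height in the Two Symmetry Classes

We now compare the GOE and GUE for the same real matrix $M$. Write $\gamma=M^{1/2}\psi$, where $\psi$ is a standard real or complex Gaussian vector. Then $\Gamma^l=\psi^\dagger A\psi$ and $\Gamma^r=\psi^\dagger B\psi$ with positive semidefinite $A$ and $B$. Their ranks are the channel numbers, and $\operatorname{tr}AB=\operatorname{tr}CC^\dagger$. For $s\ge0$ define

$$
R=[1+s(A+B)]^{-1},\quad A_s=R^{1/2}AR^{1/2},\quad B_s=R^{1/2}BR^{1/2},\quad v=-\ln\det R ,
$$

and let $a_s=\operatorname{tr}A_s$ and $b_s=\operatorname{tr}B_s$. The variable $v$ increases from $0$ to $\infty$, with $dv/ds=a_s+b_s$.

As is customary for width fluctuations in compound nuclei [13], we write the denominator of $g$ as an integral. With $t=\beta/2$,

$$
\frac1{\Gamma^l+\Gamma^r}=t\int_0^\infty ds\,e^{-ts(\Gamma^l+\Gamma^r)},\qquad
\big\langle e^{-t(s_1\Gamma^l+s_2\Gamma^r)}\big\rangle=\det(1+s_1A+s_2B)^{-t}.
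$$

Differentiating the second identity in $s_1$ and $s_2$ gives

$$
\langle g\rangle=\int_0^\infty ds\,(t\,a_sb_s+\operatorname{tr}A_sB_s)\,e^{-tv}.
$$

We integrate the second term by parts and use $v$ as the variable:

$$
\langle g\rangle=t\int_0^\infty dv\,We^{-tv},\qquad
W=h+\int_0^s ds'\operatorname{tr}A_{s'}B_{s'},\qquad h=\frac{a_sb_s}{a_s+b_s}. \tag{14}
$$

The function $W$ does not depend on $\beta$, and $W(0)=g_{\rm cl}$.

We have $da_s/ds=-\operatorname{tr}A_s(A_s+B_s)$, and similarly for $b_s$. With $u=b_s/(a_s+b_s)$, the derivative of $h$ is $u^2\,da_s/ds+(1-u)^2\,db_s/ds$. The derivative of $W$ then combines into a perfect square,

$$
-\frac{dW}{ds}=\operatorname{tr}\big([uA_s-(1-u)B_s]^2\big).
$$

The matrices $uA_s$ and $(1-u)B_s$ are positive semidefinite and both have trace $h$. The right side is therefore at most $2h^2$, with equality only when both have rank one and $\operatorname{tr}A_sB_s=0$. Using $h\le(a_s+b_s)/4$ and $h\le W$, we find

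$$
0\le-\frac{dW}{dv}\le\frac W2 . \tag{15}
$$

Equation (14) is the average of the nonincreasing function $W$ over an exponential distribution of rate $t$. Hence $\langle g\rangle$ is nondecreasing in $t$ and at most $g_{\rm cl}$. Likewise, $(1+1/\beta)\langle g\rangle$ is the average of the nondecreasing function $We^{v/2}$ over an exponential distribution of rate $t+\frac12$. It is therefore nonincreasing in $t$ and at least $g_{\rm cl}$. For every real $M$ we conclude that

$$
\boxed{\;\tfrac12\,g_{\rm cl}\ \le\ \tfrac34\langle g\rangle_{\rm GUE}\ \le\ \langle g\rangle_{\rm GOE}\ \le\ \langle g\rangle_{\rm GUE}\ \le\ g_{\rm cl}\;} \tag{16}
$$

Equality in the second inequality requires $We^{v/2}$ to be constant. At $s=0$ this forces one channel in each lead, $C=0$ and $\bar\Gamma^l=\bar\Gamma^r$. Conversely, in that case $h=\bar\Gamma^l/[2(1+s\bar\Gamma^l)]$ and $W=g_{\rm cl}e^{-v/2}$, which reproduces the factor $4/3$ of Ref. [6]. All other leads give a smaller factor.

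## IV. EXAMPLES

### A. One-Channel Leads

To see how much room is left in Eq. (13), consider the GOE with one channel per lead, unit mean widths and $\langle\gamma^l\gamma^r\rangle=f$. Here $\rho=|f|$. By Eq. (4), $\mathcal L_0(z)=e^{-2z}$, so the approximation predicts that $g$ is distributed as $\xi^2/4$ [1,14].

For $|f|=1$ the true peak height is $\xi^2/2$. The ratio of the $n$th moments is $2^n$, and Eq. (13) is an equality for every $n$.

For general $f$, write the standardized amplitudes in polar coordinates $(r,\phi)$, so that $g=r^2H_f(\phi)$. We have $g\le(\Gamma^l+\Gamma^r)/4\le(1+|f|)r^2/4$, with equality along one of the lines $\gamma^l=\pm\gamma^r$. Thus $\max H_f=(1+|f|)/4$. The radial factor cancels in the ratio of moments, and $H_f$ is continuous, so

$$
\lim_{n\to\infty}\big(\langle g^n\rangle/\langle g^n\rangle_0\big)^{1/n}=1+\rho . \tag{17}
$$

The base $1+\rho$ is therefore optimal for every $\rho$. The same argument on the sphere in $\mathbb C^2$ proves Eq. (17) for the GUE.

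For low moments we return to Eq. (12), with $F_l=F_r=F=e^{-z^2/2\xi^2}$. Equation (4) gives $\langle F^2\rangle=e^{-\sqrt2z}$, $\hat F(0)=e^{-z}$ and $\hat F(2)=\langle\xi F'\rangle/\sqrt2=ze^{-z}/\sqrt2$. Every term of the series is nonnegative, and hence

$$
0\le\mathcal L(z)-e^{-2z}\big(1+\tfrac12f^2z^2\big)\le f^4\Big[e^{-\sqrt2z}-e^{-2z}\big(1+\tfrac12z^2\big)\Big]. \tag{18}
$$

Equation (3) then gives

$$
\langle g^n\rangle/\langle g^n\rangle_0\ge1+\tfrac14n(2n+1)\rho^2 . \tag{19}
$$

For $n=1$ the coefficient is the value $3/4$ found in Ref. [4]. Together with Eq. (13), this shows that for $1\le n\le1/\rho$ the largest relative error over all dots with a given $\rho$ lies between $\frac12n^2\rho^2$ and $(e-1)n^2\rho^2$.

### B. Refitting the Leads

So far the approximation has been evaluated with the true matrices $M^l$ and $M^r$. One might hope to absorb the correlation into effective matrices, perhaps with more channels. The same GOE example excludes this.

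Let $\tilde P$ be any conductance distribution for uncorrelated leads. The channel numbers, the matrices and the symmetry class are all arbitrary. Let $d(P,\tilde P)$ be the Kolmogorov distance from the true distribution $P$, that is, the largest difference between the cumulative distribution functions.

The function $e^{-z^2/2g}$ increases from $0$ to $1$ with $g$. An integration by parts therefore gives $|\mathcal L(z)-\tilde{\mathcal L}(z)|\le d(P,\tilde P)$. Equation (11) requires $\tilde{\mathcal L}(1)\le\tilde{\mathcal L}(\frac12)^2$, so

$$
3\,d(P,\tilde P)\ge\mathcal L(1)-\mathcal L(\tfrac12)^2 .
$$

Suppose that $|f|\le\frac12$. Since $e^{1-1/\sqrt2}-\frac98<0.22$, Eq. (18) gives

$$
e\,\mathcal L(\tfrac12)\le1+\tfrac18f^2+0.22f^4\le1+0.18f^2 .
$$

It follows that $e^2\mathcal L(\frac12)^2\le1+0.37f^2$, whereas $e^2\mathcal L(1)\ge1+0.5f^2$. Thus $3\,d(P,\tilde P)\ge0.13\,e^{-2}f^2$, and

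$$
\boxed{\;\inf_{\tilde P}d(P,\tilde P)\ \ge\ \frac{f^2}{200}\qquad\big(|f|\le\tfrac12\big)\;} \tag{20}
$$

The power $f^2$ is exact. The joint density of the two widths, divided by the product of its marginals, is the even part of Mehler's kernel. Its mean square deviation from $1$ is $f^4/(1-f^4)$. The approximation with the true $M^l$ and $M^r$ therefore already has $d\le f^2/(2\sqrt{1-f^4})$. Refitting can gain at most a constant factor.

The obstruction is also visible in the variance. By Eq. (11), $\mathcal L_0(z)^{1/z}$ is nonincreasing. For $\lambda=\langle g\rangle_0$, the difference $\mathcal L_0(z)-e^{-z/\sqrt\lambda}$ is thus first nonnegative and then nonpositive. Its integral against $z$ vanishes by Eq. (3), so its integral against $z^3$ is nonpositive. All uncorrelated leads therefore satisfy

$$
\operatorname{Var}_0(g)\le2\langle g\rangle_0^2 . \tag{21}
$$

In the example, $U,V=(\gamma^l\pm\gamma^r)/\sqrt2$ are independent with variances $1\pm f$, and

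$$
g=\frac{U^2+V^2}4-\frac{U^2V^2}{U^2+V^2}.
$$

By Eq. (4), the last fraction is a Porter–Thomas variable with mean $\lambda_f=c^2/(2+2c)$, where $c=\sqrt{1-f^2}$. Hence $\langle g\rangle=\frac12-\lambda_f$ and $\langle g^2\rangle=\frac34f^2+3\lambda_f^2$, which gives

$$
\frac{\operatorname{Var}(g)}{\langle g\rangle^2}=2+\frac{3f^2c^2}{(c+f^2)^2}. \tag{22}
$$

This violates Eq. (21) for every $0<|f|<1$.

### C. Point-like Contacts and Extended Leads

We finally use the random wave model adopted in Ref. [3], in which the wavefunction correlator is proportional to $J_0(k|\mathbf r-\mathbf r'|)$ [15].

For point-like contacts with mean partial widths $\bar\Gamma_c$, Eq. (2) becomes

$$
K=\frac2\beta\sum_{c\in l,\;d\in r}\bar\Gamma_c\bar\Gamma_d\,J_0^2(k|\mathbf r_c-\mathbf r_d|).
$$

Fix $k$, the couplings and the shape of each lead, and translate one lead through a large distance $L$. We use $J_0^2(x)=(1+\sin2x)/\pi x+O(x^{-2})$. The average of $K$ over an interval of length $\pi/k$ in $L$ is then

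$$
\frac{2\,\bar\Gamma^l\bar\Gamma^r}{\beta\pi kL}\big[1+O\big((kL)^{-1}\big)\big].
$$

Also $\rho^2=O((kL)^{-1})$, since $M^l$ and $M^r$ are fixed. By Eqs. (9) and (13), the averaged error of each fixed moment is bounded above and below by positive multiples of $(kL)^{-1}$. This proves the order anticipated in Ref. [3] and shows that it cannot be improved.

Extended leads can behave very differently. Take two straight contacts of length $D\ge\pi/k$ that face each other at distance $L$. Let each transmit only the lowest mode, $\Phi(y)\propto\cos(\pi y/D)$ for $|y|<D/2$, with equal penetration factors. Writing $J_0$ as an angular average of plane waves gives

$$
f=\frac{\int_{-\pi/2}^{\pi/2}d\vartheta\;w(kD\sin\vartheta)\cos(kL\cos\vartheta)}{\int_{-\pi/2}^{\pi/2}d\vartheta\;w(kD\sin\vartheta)},\qquad
w(q)=\frac{\cos^2(q/2)}{(\pi^2-q^2)^2}.
$$

Let $kL$ be a multiple of $\pi$. Up to a fixed sign, $\cos(kL\cos\vartheta)$ equals $\cos[kL(1-\cos\vartheta)]$, which is at least $1-kL\sin^2\vartheta$. With $q=kD\sin\vartheta$ we obtain

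$$
1-|f|\le\frac{L}{kD^2}\,\frac{\int d\vartheta\,q^2w(q)}{\int d\vartheta\,w(q)}\le\text{const}\times\frac L{kD^2}. \tag{23}
$$

For the last step, note that $q^2w(q)\le\text{const}/(1+q^2)$ and $|q|\ge2kD|\vartheta|/\pi$, so the upper integral is $O(1/kD)$. The lower integral is at least a constant times $1/kD$, because $w$ is bounded below for $|\vartheta|\le1/kD$.

Now choose $kD=(kL)^{2/3}$ and let $kL\to\infty$ through multiples of $\pi$. Then $D/L\to0$, and yet $|f|\to1$. The moments are continuous in $f$, so in the GOE

$$
\langle g^n\rangle/\langle g^n\rangle_0\longrightarrow2^n .
$$

This is the largest error that Eq. (13) allows for any dot. A wide contact selects a collimated beam, which reaches the opposite contact before it spreads. Within the random wave model, $kL\gg1$ is thus not sufficient for the leads to be uncorrelated, even when $D\ll L$.

## V. EXPERIMENTAL IMPLICATIONS AND CONCLUSIONS

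The channel matrices of a real dot are rarely known, and two of our results do not require them. A relative variance above $2$ cannot be explained by any pair of uncorrelated leads in the Gaussian model. An increase of the mean height by more than $4/3$ on breaking time-reversal symmetry cannot be explained by any fixed real correlation matrix, even with correlated leads. Both statements assume that a single resonance contributes to each peak and that $M$ is constant over the sampled peaks.

Short classical orbits change the correlator $J_0$ in an actual device [5], and would modify the estimates of Section IV C. The bounds of Section III remain valid as long as the amplitudes are Gaussian, since they hold for arbitrary $M$.

In summary, neglecting the correlation between the leads lowers every positive moment of the peak height, by no more than a rescaling of $g$ by $1+\rho$ would. This scale factor is optimal, and in general no choice of effective leads removes the error. We have not found the best constant in Eq. (9), nor the exact maximum of the ratio in Eq. (13) at fixed $n$ and $0<\rho<1$.
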